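# OPTIMAL ORDER OF MULTIPOINT ITERATION WITH LIMITED STORAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study iterations which approximate a simple zero of a real analytic function using $n$ evaluations per step. Without memory the optimal order is $2^{n-1}$. With unlimited memory, order $2^n$ can be reached. We determine what lies between.

Suppose that everything passed from one step to the next, the iterate included, takes at most $\kappa+o(1)$ bits for each correct bit of the iterate. Work within a step is exact and free, and the rules are Borel measurable. We find the optimal R-order for every $n\ge2$ and every $\kappa\ge1$. It is $2^n-2^{n-\kappa}$ for $\kappa=1,\dots,n$, and for fixed $n$ it is $2^n-\Theta(2^{-\kappa})$ as $\kappa\to\infty$. Function values attain it, and no choice of linear functionals exceeds it.

For $n\ge 2$ we also construct a discontinuous iteration without memory, in the sense of Kung and Traub, whose iterates have R-order at least $2^n$ uniformly in the starting point. For continuous iterations without memory we prove that the uniform R-order is at most $2^{n-1}$.

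## 1. INTRODUCTION

Kung and Traub [73] showed that $n$ values of $f$ suffice for an iteration without memory of order $2^{n-1}$. They proved that function values cannot give order above $2^n$, and conjectured that $2^{n-1}$ is optimal even with derivatives. Thus four evaluations give order 8, while an iteration which retains all earlier values can reach order 16. We ask how much must be retained to reach an order between the two.

The published bounds that we know concern the two extremes. Woźniakowski [76] proved the conjecture for Hermite information, and Colbrook [26] proved it in general. Castro Marín [26] gave another proof for values of $f$ and $f'$. With unlimited memory, Brent, Winograd and Wolfe [73] proved the bound 2 per function value, and Werschulz [81] proved the bound $2^n$ for Hermite information.

Colbrook's theorem concerns one step from an arbitrary starting point. As Castro Marín points out, such a theorem need not bound the order of the sequence of iterates. We shall see that it does not. An iteration which satisfies the Kung–Traub definition of "without memory" can write its history into the digits of the iterate and reach R-order $2^n$. Their proof of the bound $2^n$ is a proof about the sequence of iterates, and as such its conclusion cannot be improved.

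We therefore measure memory in bits, and count the iterate as part of it. We say that an iteration has *storage* $\kappa$ if between steps it keeps at most $\kappa+o(1)$ bits for each correct bit of the iterate. Our main result is a formula $K_n(p)$ for the least storage with which $n$ evaluations per step give R-order $p$, for the whole range $2^{n-1}\le p<2^n$, $p>1$. In particular, with four evaluations, storage $1,2,3,4$ gives optimal order $8,12,14,15$, and no finite storage gives order 16. The lower bound assumes Borel measurable rules. It allows arbitrary linear functionals, and it holds for almost every member of a family of polynomials of fixed degree, from all starting points at once.

Three ideas come from earlier work. Packing data into the digits of a real number is an old device, and is a standard reason for regularity assumptions in optimality theorems (compare Rissanen [71]). Storing only a residue, when the remaining digits can be predicted from later data, is the principle of Slepian and Wolf [73]. The use of the zeros of Wronskians of kernels to handle arbitrary evaluations is due to Colbrook [26]. What we add is a differentiation formula which can be accumulated in residues, and a measure estimate which matches it exactly.

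Section 2 contains the definitions and Section 3 the iteration with hidden memory. The function $K_n$ is defined in Section 4 and attained in Section 5. The measure estimate is proved in Section 6. In Section 7 we deduce the optimality of $K_n$ and the bound for continuous iterations. We close with a conjecture and an example.

## 2. DEFINITIONS

Logarithms are to base 2, and $a_+=\max(a,0)$. Let $\mathcal D$ be the class of real analytic functions $f$ on an open interval $I_f$ which have a zero $\alpha$ there and whose derivative does not vanish there. For iterates $x_i$ we write $e_i=|x_i-\alpha|$.

Let $\Omega$ be the Kung–Traub class of iterations without memory. For $\phi\in\Omega$, the number $\phi(f)(x)$ is computed by fixed rules from $x$ and from evaluations of $f$ or its derivatives. The first evaluation is at $x$, and later points depend on $x$ and on the values already obtained. For each $f\in\mathcal D$, the map $\phi(f)$ fixes $\alpha$ and sends an open interval $I_{\phi,f}\ni\alpha$ into itself, and its iterates converge to $\alpha$ from all nearby points.

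A *finite-state iteration with $n$ evaluations* is defined as follows.

1. A *state* is a finite binary string $\sigma$, of length $|\sigma|$. It determines a real number, the iterate. Each binary fraction $x_0$ has an initial state $\sigma_0$ whose iterate is $x_0$.
2. In a step, at most $n$ linear functionals of $f$ are evaluated, for example values of $f$ or its derivatives. Each is chosen as a function of the state and of the exact values already obtained in that step.
3. The next state is a function of the old state and these values.

The rules are Borel measurable and otherwise arbitrary. Let $\sigma_i$ and $x_i$ be the state and the iterate after $i$ steps. The iteration has *order $p$* and *storage $\kappa$* if, for every $f\in\mathcal D$ and every binary fraction $x_0$ close enough to $\alpha$, all evaluations are defined, $x_i\to\alpha$, and

$$\liminf_{i\to\infty}\,(\log 1/e_i)^{1/i}\ge p,\qquad \limsup_{i\to\infty}\frac{|\sigma_i|}{\log 1/e_i}\le\kappa .$$

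Thus order means R-order at least $p$.

**Example 2.1.** Let $n\ge2$, and let $\psi_n$ be the derivative-free iteration of Kung and Traub [73, Theorem 4.1], which uses $n$ values and has error $O(|x-\alpha|^{2^{n-1}})$. End a step early if it hits the zero, round the result to $\lceil 2^{n-1}\log 1/|f(x)|\rceil$ binary places, and take these digits as the state. Then $e_{i+1}=O(e_i^{2^{n-1}})$ and $|\sigma_{i+1}|\le\log 1/e_{i+1}+O(1)$. This iteration has order $2^{n-1}$ and storage 1.

## 3. AN ITERATION WITH HIDDEN MEMORY

Fix a Borel injection from finite lists of pairs of reals into $\{0,1\}^{\mathbb N}$. Let $T(x)$ be the list whose code follows the last digit 2 in the ternary expansion of $x$ modulo 1. If there is no such list, let $T(x)$ be empty. Each list is $T(x)$ for a dense set of $x$.

A step from $x$ starts with the list $T(x)$ and with the point $x$. Each evaluation puts a pair $(z,f(z))$ at the front of the list. Let the list then be $(\zeta_0,\eta_0),\dots,(\zeta_r,\eta_r)$. If $\eta_0=0$, the next point is $\zeta_0$. Otherwise we proceed as follows.

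Let $\Delta_j$ be the divided difference of the values $\zeta_0,\dots,\zeta_j$ at the abscissas $\eta_0,\dots,\eta_j$, and let $\Lambda_j=\big|\log|\eta_{j-1}|\big|^j$. Either quantity is taken to be zero when undefined. Put $g_{r+1}=0$. For $j=r,\dots,1$, let $g_j$ be the point of $[-\Lambda_j,\Lambda_j]$ nearest to $\Delta_j-\eta_jg_{j+1}$. Choose the next point different from all $\zeta_j$ and within

$$\prod_{\eta_j\neq0}\min(1,|\eta_j|)$$

of $\zeta_0-\eta_0g_1$. After the $n$th evaluation, choose it so that in addition $T$ maps it to the current list, and call it $\chi_n(f)(x)$. Each choice may be taken to be the first suitable member of a countable set, so the rules are Borel.

The list read from the starting point may be false. The bounds $\Lambda_j$ make this harmless.

**Theorem 3.1.** *Let $n\ge2$. Then $\chi_n\in\Omega$, and $\chi_n$ uses $n$ values of $f$. For every $f\in\mathcal D$ there is a $C$ such that, for all $x_0\ne\alpha$ close enough to $\alpha$,*

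$$e_i\le\big(Ce_0\log^2e_0\big)^{2^{ni-1}},\qquad i\ge1 .$$

**Proof.** Let $z_0=x_0,z_1,\dots$ be the evaluation points of all steps, so that $x_i=z_{ni}$, and let $y_l=f(z_l)$. Once some $y_l$ is zero, all later points equal $\alpha$. So we may assume that the $y_l$ under consideration are nonzero.

Let $F$ be the inverse of $f$. By Cauchy's estimates there is an $H$ such that all divided differences of $F$ of order $j\ge1$, at points in a fixed neighborhood of 0, are at most $H^j$ in modulus. Suppose that $y_0,\dots,y_{m-1}$ lie in this neighborhood and satisfy $\log1/|y_l|\ge H$. After $m$ evaluations, $\eta_j=y_{m-1-j}$ for $j<m$.

Put $\Gamma_j=F[\eta_0,\dots,\eta_{j-1},0]$. Then $\Gamma_0=\alpha$, $\Gamma_j=\Delta_j-\eta_j\Gamma_{j+1}$ for $j<m$, and $|\Gamma_j|\le\Lambda_j$ for $1\le j\le m$. Hence

$$|g_j-\Gamma_j|\le|\eta_j|\,|g_{j+1}-\Gamma_{j+1}|\quad(1\le j<m),\qquad |g_m-\Gamma_m|\le2\Lambda^m,$$

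where $\Lambda=\log1/|y_0|$. It follows that $|z_m-\alpha|\le3\Lambda^m\prod_{l<m}|y_l|$.

Let $M\ge1$ bound $|f'|$ near $\alpha$, and put $E_m=3M\Lambda^{m+1}\prod_{l<m}|y_l|$. Then $|z_m-\alpha|\le E_m$ and $\Lambda|y_m|\le E_m$, so $E_{m+1}\le E_m^2$. Also $E_1=O(e_0\log^2e_0)$. For small $e_0$ the assumptions on the $y_l$ therefore persist, and $|z_m-\alpha|\le E_1^{2^{m-1}}$.

For $n\ge2$ this gives $e_1\le e_0/2$ near $\alpha$. Since $\chi_n(f)$ fixes $\alpha$, we have $\chi_n\in\Omega$. QED

## 4. THE STORAGE FUNCTION

Fix $n\ge1$ and $p>1$ with $2^{n-1}\le p<2^n$. For an integer $k\ge1$ and $\theta\in[1/p,1]$, define a nondecreasing sequence $(v_m)_{m\in\mathbb Z}$ by

$$v_k=\theta,\qquad v_{k+1}=\dots=v_{k+n-1}=1,\qquad v_{m+n}=p\,v_m ,$$

and put

$$S_m=\sum_{j\ge0}2^{-j-1}v_{m+j}.$$

The pairs $(k,1/p)$ and $(k+1,1)$ give the same sequence. The sequences thus form a path starting at $(1,1)$, along which $S_0$ decreases strictly and continuously to zero. At $(1,1)$,

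$$S_0-1=\frac{(p-1)(2p-2^n)}{2p\,(2^n-p)}\ge0 .$$

Hence exactly one of the sequences has $S_0=1$. We fix it, and take $\theta<1$ if $p>2^{n-1}$. Define

$$d_m=S_m-v_m,\qquad K_n(p)=\frac1{1-v_0}\sum_{m\ge0}(1-v_m)_+ .\tag{4.1}$$

The number $d_m$ will be proportional to the number of correct bits of the $m$th evaluation point.

**Lemma 4.1.**

1. *$d_m=S_{m+1}-S_m>0$, $d_{m+n}=p\,d_m$, and $d_{m+1}\le2d_m$.*
2. *If $p>2^{n-1}$, then $v_{m+1}<S_m$ and $d_m<d_{m+1}$.*
3. *For $k\le j\le k+n-1$,*
$$d_j=K_n(p)\,d_0+\sum_{l=0}^{j-1}(j-1-l)\,d_l .\tag{4.2}$$

**Proof.** The number $S_m$ is a weighted mean of $v_m,v_{m+1},\dots$, so it exceeds $v_m$. Also $S_{m+1}=2S_m-v_m$ and $S_{m+n}=pS_m$. Therefore $d_{m+1}=2d_m-(v_{m+1}-v_m)$, and part 1 follows.

We have $d_{m+1}-d_m=S_m-v_{m+1}$, and it suffices to consider $0\le m<n$. For $m=0$ we have $v_1\le\theta<1=S_0$. For the other $m$ we have $v_{m+1}\le1<S_m$. This proves part 2.

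Finally $d_i-\sum_{l=0}^{i-1}d_l=1-v_i$ for $i\ge0$. Sum this over $0\le i\le j$. Since $v_i\le1$ for $i\le k+n-1$ and $v_i\ge1$ for $i>k$, we get (4.2). QED

**Lemma 4.2.** *The function $K_n$ is continuous and has the following properties.*

1. *If $1\le k\le n-1$ and $0\le\tau\le1$, then $K_n(2^n-2^{n-k}+\tau2^{n-k-1})=k+\tau$.*
2. *$K_1(p)=\dfrac1{p-1}\sum_{m\ge0}\big(1-(2-p)p^m\big)_+$.*
3. *For fixed $n$, $K_n(p)=\log\dfrac1{2^n-p}+O(1)$ as $p\to2^n$.*

**Proof.** Continuity holds because $S_0$ is jointly continuous in $p$ and the position on the path, and strictly monotone in the latter. The condition $S_0=1$ reads

$$\sum_{j=0}^{n-1}2^{n-1-j}v_j=2^n-p.\tag{4.3}$$

In part 1 take $\theta=1-\tau(1-1/p)$. Then $v_0=\dots=v_{k-1}=1/p$, equation (4.3) holds, and (4.1) gives $k+\tau$. In part 2, (4.3) gives $v_m=(2-p)p^m$.

In part 3, (4.3) gives $v_0\asymp2^n-p$, while $v_0\asymp p^{-k/n}$ by definition. Since $\log p=n+O(2^n-p)$, we have $k=\log 1/(2^n-p)+O(1)$. Also $\sum_{m=0}^kv_m$ and $kv_0$ are bounded, so $K_n(p)=k+O(1)$. QED

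## 5. A FAMILY OF FINITE-STATE ITERATIONS

Let $2^{n-1}<p<2^n$. Each new point will be a Newton step from the preceding one, with a derivative reconstructed from residues.

For $l<m$, let $w_{l,m}$ be the fraction of the interval $[S_l,S_{l+1}]$ which lies to the right of $v_m$. Let $b=b(m)$ be the least $l$ with $w_{l,m}>0$. Then

$$v_m<S_{b+1},\qquad w_{l,m}=1\ \ (b<l<m),\qquad \sum_{l<m}w_{l,m}d_l=d_m .$$

By Lemma 4.1, $b\le m-2$. The weights are unchanged when $n$ is added to both indices. Hence there are $\varepsilon_0>0$ and a multiple $R$ of $n$ such that $m-b\le R$ and $w_{b,m}\ge\varepsilon_0$ for all $m$.

Put $N_m=\lceil d_m\rceil+m$ and $h_m=2^{-N_m}$. As $m\to\infty$ we have $h_{m+1}/h_m\to0$ and

$$\prod_{l=b}^{m-1}h_l^{\,w_{l,m}}=o(h_m),\tag{5.1}$$

$$h_j\cdot h_jh_{j+1}\cdots h_{m-1}=o(h_m)\qquad(b<j<m),\tag{5.2}$$

$$h_j/(h_l\cdots h_{j-1})\le2^{Rm}\qquad(b<l\le j<m).\tag{5.3}$$

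Empty products are 1. For (5.1), note that $\sum_l w_{l,m}N_l\ge d_m+(1+\varepsilon_0)(m-R)$. For (5.2), the inequalities $d_{i+1}\le2d_i$ give $d_j+(d_j+\dots+d_{m-1})\ge d_m$, so the corresponding sum of the $N_i$ is at least $d_m+2(m-R)$. For (5.3), note that $d_l+\dots+d_{j-1}-d_j=v_j-S_l<0$.

The evaluation points will satisfy

$$h_j\le z_j-\alpha\le4h_j .\tag{5.4}$$

We write $y_j=f(z_j)$. Implied constants in this section depend only on $f$, $n$ and $p$.

We need a differentiation formula in which the coefficient of $y_i$ is known as soon as $z_{i+1}$ is. For $m-R\le l\le m-2$, define $c_l,\dots,c_{m-2}$ successively by

$$\sum_{j=l}^{i}c_j\,(z_j-z_{i+1})^{m-i}=\begin{cases}1,&i=l,\\0,&l<i\le m-2.\end{cases}\tag{5.5}$$

Put $A_l=\sum_{j=l}^{m-2}c_j(z_j-z_{m-1})$ and $B_j=1/(h_l\cdots h_{j-1})$. The $c_j$ and $B_j$ depend on the pair $(l,m)$.

**Lemma 5.1.** *If $m$ is large and (5.4) holds for $l\le j<m$, then $|A_l|\asymp B_{m-1}$ and*

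$$\sum_{j=l}^{m-2}c_j(y_j-y_{m-1})=A_lf'(z_{m-1})+O\Big(1+\sum_{j=l+1}^{m-1}B_jh_j\Big).$$

**Proof.** For $j<i$ we have $z_j-z_i\asymp h_j$. We claim that $|c_j|\asymp B_jh_j^{\,j-m}$. This is clear for $j=l$. Suppose it holds for all $j<i$, where $i\le m-1$. Then for these $j$,

$$|c_j|\,h_j^{\,m-i}\asymp B_jh_j^{\,j-i}=B_i\prod_{j<r<i}\frac{h_r}{h_j}.$$

The right side is $B_i$ for $j=i-1$ and $o(B_i)$ for smaller $j$. If $i\le m-2$, (5.5) now gives the claim for $c_i$. If $i=m-1$, we obtain $|A_l|\asymp B_{m-1}$.

Expand $y_j-y_{m-1}$ in powers of $z_j-z_{m-1}$ up to degree $m-l-1$. The linear terms give $A_lf'(z_{m-1})$. The $j$th remainder contributes $O(B_jh_j^{\,j-l})$. This is $O(1)$ for $j=l$ and $O(B_jh_j)$ otherwise.

The terms of degree $m-i$, where $l<i\le m-2$, give a bounded multiple of

$$\sum_{j=l}^{m-2}c_j(z_j-z_{m-1})^{m-i}.$$

A term with $j>i$ is $O(B_jh_j)$. The terms with $j\le i$ are each $O(B_i)$. Replacing $z_{m-1}$ by $z_{i+1}$ changes each of them by a relative amount $O(h_{i+1}/h_i)$, and makes their sum zero by (5.5). Their sum is therefore $O(B_ih_{i+1}/h_i)=O(B_{i+1}h_{i+1})$. QED

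We now define the iteration $\phi_{n,p}$.

*Points.* From an estimate $\xi_m$ of $\alpha$ we form $z_m=h_m(\lfloor\xi_m/h_m\rfloor+3)$. If $|\xi_m-\alpha|\le h_m$, then (5.4) holds for $z_m$. A step which begins at a multiple $t$ of $n$ evaluates $y_t,\dots,y_{t+n-1}$ and ends with the iterate $z_{t+n}$.

*Start.* The first step evaluates only $f(x_0)$, and the iteration stays at $x_0$ if this is zero. Otherwise let $m_0$ be the largest multiple of $n$ with $N_{m_0}\le\frac12\log1/|f(x_0)|$. Put $\xi_m=x_0$ for $m_0-R\le m<m_0$. The first step ends with the iterate $z_{m_0-R}$. We keep $x_0$ and $m_0$ in the state until $m_0$ is reached.

*Registers.* For each $m\ge m_0$ and $b(m)\le l\le m-2$ there is a register $(l,m)$, initially zero. It holds a multiple of $u$ modulo $\mu$, where

$$u=2^{N_l-\lceil w_{l,m}N_l\rceil},\qquad \mu=2^{N_l+m^2}.$$

As soon as $z_{i+1}$ has been found, for $l\le i\le m-2$, we round $c_iy_i$ to a multiple of $u$ and add it to the register. Thus $y_i$ is used only during the step in which it is obtained.

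*Estimates.* Let $m\ge m_0$, and suppose that $y_{m-1}$ has just been obtained. Let $T_l$ be the sum of the rounded terms added to register $(l,m)$, minus $y_{m-1}\sum_jc_j$. We know $T_l$ modulo $\mu$. Put $\gamma_{m-1}=0$. For $l=m-2,\dots,b$, let $A_l\gamma_l$ be the number congruent to $T_l$ modulo $\mu$ which is nearest to $A_l\gamma_{l+1}$. Set

$$\xi_m=z_{m-1}-y_{m-1}/\gamma_b,$$

and erase the registers $(l,m)$.

If any of these operations is undefined, the state is left unchanged. This will not occur for $x_0$ near $\alpha$.

**Theorem 5.1.** *The iteration $\phi_{n,p}$ uses at most $n$ values of $f$ per step and no derivatives. It has order $p$ and storage $K_n(p)$.*

**Proof.** If $x_0\neq\alpha$ is close enough to $\alpha$, then $m_0$ is as large as we please and $|x_0-\alpha|\le h_{m_0}$. So (5.4) holds for $m_0-R\le j<m_0$.

Let $m\ge m_0$, and assume (5.4) for the indices below $m$. Write $\lambda=f'(z_{m-1})$. Since $u\le h_l^{\,w_{l,m}-1}$, Lemma 5.1 gives

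$$|T_l-A_l\lambda|=O\Big(h_l^{\,w_{l,m}-1}+\sum_{j=l+1}^{m-1}\frac{h_j}{h_l\cdots h_{j-1}}\Big).\tag{5.6}$$

By (5.3), this is $O(2^{Rm})$ for $l>b$ and $O(2^{Rm}/h_b)$ for $l=b$.

We show by downward induction on $l$ that $\gamma_l=T_l/A_l$. Suppose that

$$|\gamma_{l+1}-\lambda|=O(2^{Rm}h_{l+1}\cdots h_{m-2}),$$

as is the case for $l=m-2$. Since $|A_l|\asymp1/(h_l\cdots h_{m-2})$, we get $|A_l\gamma_{l+1}-T_l|=O(2^{Rm}/h_l)$. This is less than $\mu/2$ for large $m$, so $A_l\gamma_l=T_l$. If $l>b$, dividing (5.6) by $|A_l|$ gives the hypothesis for the next index.

Dividing (5.6) by $|A_b|$ for $l=b$ shows that $\gamma_b-\lambda=o(1)$. The error of the Newton step is $O\big(h_{m-1}(|\gamma_b-\lambda|+h_{m-1})\big)$. Hence

$$|\xi_m-\alpha|=O\Big(\prod_{l=b}^{m-1}h_l^{\,w_{l,m}}+\sum_{j=b+1}^{m-1}h_j\cdot h_j\cdots h_{m-1}\Big)=o(h_m)$$

by (5.1) and (5.2). Thus (5.4) holds throughout the run. The iterate $z_t$ has $d_0p^{t/n}+O(t)$ correct bits, so the order is $p$.

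It remains to count the bits held when a step begins at $t\ge m_0$. The state consists of the following.

- The index $t$ and the point $z_t$, which take $d_t+O(t)$ bits.
- The preceding $R$ points. Each is determined by $z_t$ and the integer $z_l/h_l-\lfloor z_t/h_l\rfloor$, which is bounded by (5.4).
- The registers with $l<t<m$. There are at most $R^2$ of them, and register $(l,m)$ takes $w_{l,m}d_l+O(t^2)$ bits.

Now $d_t=S_t-v_t$ and $\sum_{l<t}w_{l,m}d_l=(S_t-v_m)_+$. The total is therefore

$$\sum_{m\ge t}(S_t-v_m)_++O(t^2)=K_n(p)\,d_t+O(t^2).$$

QED

## 6. THE ACCURACY OBTAINABLE FROM A STRING

Let $\mathcal P_s$ be the space of real polynomials of degree at most $s$, with the Euclidean norm of the coefficients. Let $\mathcal F_s$ be the set of polynomials

$$f(z)=z+\sum_{j=0}^sa_jz^j,\qquad|a_j|\le4^{-j-1},$$

with normalized Lebesgue measure. Each has $\frac12\le f'\le2$ on $[-1,1]$ and a zero $\alpha\in[-\frac13,\frac13]$. We regard it as a member of $\mathcal D$ with $I_f=(-1,1)$. In this section $C$ denotes constants depending only on $s$.

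For a nonzero subspace $V\subset\mathcal P_s$, let $W_V$ be the Wronskian of an orthonormal basis. It is a nonzero polynomial of bounded degree, defined up to sign. Let $W(V,u)$ be the Wronskian of the same basis followed by $u$. The next lemma is a relative of the localisation lemma of Colbrook [26, Lemma 2.1].

**Lemma 6.1.** *Let $J$ be a real interval of length $r$, and let $a\in J$. If $W_V$ has no complex zero within $r/2$ of $a$, then for all $u\in\mathcal P_s$,*

$$|W(V,u)(a)|\le C\,r^{-\dim V}\,|W_V(a)|\,\max_J|u| .$$

**Proof.** The ratio $W(V,u)/W_V$ does not depend on the basis. The substitution $z=a+r\zeta$ thus reduces the lemma to $a=0$, $r=1$. Orthonormal systems form a compact set, so $\|W_V\|\ge1/C$. The zeros $\zeta_i$ of $W_V$ have modulus at least $\frac12$, and $W_V(z)=W_V(0)\prod_i(1-z/\zeta_i)$. Hence $|W_V(0)|\ge1/C$. Finally $|W(V,u)(0)|\le C\|u\|\le C\max_J|u|$. QED

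A *procedure of length $j$*, where $0\le j\le s$, evaluates linear functionals $L_0,\dots,L_{j-1}$ on $f\in\mathcal P_s$. Each is a Borel function of the preceding answers. A *guess* is a complex-valued Borel function of the $j$ answers.

Put $U_0=\mathcal P_j$ and $U_{l+1}=U_l\cap\ker L_l$. If $L_l$ vanishes on $U_l$, use in its place, for this definition only, the first coefficient functional which does not. Then $\dim U_l=j+1-l$. The first $l$ answers are constant on $f+U_l$, and they determine $U_{l+1}$.

For $l<j$, let $Z_l$ be the set of complex zeros of $W_{U_{l+1}}$. It is determined by the first $l$ answers. Put

$$\rho_l=\min\big(1,\operatorname{dist}(\alpha,Z_l)\big),\qquad\nu_l=\lfloor\log1/\rho_l\rfloor .$$

When only function values at distinct points are used, the points of $Z_l$ are evaluation points.

**Lemma 6.2.** *For almost every $f\in\mathcal F_s$, all $\rho_l$ are positive. Let $\xi$ be a guess, let $r_0,\dots,r_{j-1}$ be given numbers in $\{1,\frac12,\frac14,\dots\}$, and let $\delta>0$. The set $E$ of $f\in\mathcal F_s$ for which*

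$$r_l/2<\rho_l\le r_l\quad(0\le l<j),\qquad|\alpha-\xi|\le\delta$$

*has measure at most $C\delta\prod_{l<j}r_l^{-(j-1-l)}$.*

**Proof.** Suppose that $l$ is the first index with $\alpha\in Z_l$. Then $W_{U_l}(\alpha)\ne0$, because $W_{U_0}$ is a nonzero constant and $\alpha\notin Z_{l-1}$ if $l\ge1$. So some member of $U_l$ is nonzero at $\alpha$. On a coset $f+U_l$ the set $Z_l$ is fixed, and such polynomials lie in finitely many proper affine subspaces. Repeated use of Fubini's theorem gives the first assertion.

For the second we prove, by downward induction on $l$, that on each coset $A=f_0+U_l$, with $U_l$ the space belonging to $f_0$,

$$\int_{E\cap A}|W_{U_l}(\alpha)|\,df\le C\delta\prod_{i=l}^{j-1}r_i^{-(j-1-i)}.\tag{6.1}$$

Here $df$ is Euclidean measure on $A$. For $l=0$ the Wronskian is constant, and integration over $a_{j+1},\dots,a_s$ then proves the lemma.

Let $l=j$. Then $U_j$ is spanned by a unit vector $h$, and $\xi$ is constant on $A$. On the segment of polynomials $f=f_0+\tau h$ in $\mathcal F_s$ we have $d\alpha/d\tau=-h(\alpha)/f'(\alpha)$. If two of these polynomials have the same zero, then $f_0$ and $h$ vanish there, so $\alpha$ is constant and the integral is zero. Otherwise $\alpha$ is monotone in $\tau$, and the integral is at most $2\int_{E\cap A}|d\alpha/d\tau|\,d\tau\le4\delta$.

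Let $l<j$. The space $V=U_{l+1}$ is the same throughout $A$, and has dimension $j-l$. Let $h$ be a unit vector of $U_l$ orthogonal to $V$. Divide $A$ into the cosets $A_\tau=f_0+\tau h+V$. Put $r=r_l$ and $Q=|W_{U_l}/W_V|$. The zeros of members of $E\cap A$ lie in

$$X=\big\{a\in[-\tfrac13,\tfrac13]:\ r/2<\min(1,\operatorname{dist}(a,Z_l))\le r\big\}.$$

This set is covered by at most $C$ intervals $J\subset[-1,1]$ of length $r$. Fix one of them.

Suppose that $f\in E\cap A_\tau$ and $\tilde f\in E\cap A_{\tilde\tau}$ both have their zeros in $J$. Then $|f-\tilde f|\le4r$ on $J$, and $W(V,f-\tilde f)=\pm(\tau-\tilde\tau)W_{U_l}$. By Lemma 6.1,

$$|\tau-\tilde\tau|\,\sup_{J\cap X}Q\le C\,r^{-(j-1-l)}.$$

This bounds the length of the relevant range of $\tau$, multiplied by the largest value of $Q$. Write $|W_{U_l}|=Q\,|W_V|$, apply (6.1) for $l+1$ on each $A_\tau$, integrate over $\tau$, and sum over $J$. The result is (6.1) for $l$. QED

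**Lemma 6.3.** *Suppose that to each binary string $\sigma$ and each $j\le s$ we assign a procedure of length $j$ and a bounded number of guesses. For almost every $f\in\mathcal F_s$ there is a $C_f$ such that, for all $\sigma$, $j$ and assigned guesses $\xi$, the $\nu_l$ are finite and*

$$\log\frac1{|\alpha-\xi|}\le|\sigma|+2\log(1+|\sigma|)+\sum_{l<j}\Big[(j-1-l)\nu_l+2\log(1+\nu_l)\Big]+C_f .$$

**Proof.** Fix $\sigma$, $j$, $\xi$ and values of the $\nu_l$. By Lemma 6.2, the set on which these values occur and the inequality fails with constant $c$ has measure at most

$$C\,2^{-c}\,2^{-|\sigma|}(1+|\sigma|)^{-2}\prod_{l<j}(1+\nu_l)^{-2}.$$

The sum over all choices is $O(2^{-c})$. Let $c\to\infty$. QED

## 7. TWO OPTIMAL ORDER THEOREMS

Our first theorem shows that the iterations of Section 5 cannot be improved.

**Theorem 7.1.** *Let $2^{n-1}\le p<2^n$ and $p>1$. Let $k$ be as in Section 4, and put $s=k+n-1$. Fix a finite-state iteration with $n$ evaluations. For almost every $f\in\mathcal F_s$, every run with $x_i\to\alpha$ and*

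$$\limsup_{i\to\infty}\frac{|\sigma_i|}{\log1/e_i}\le\kappa\le K_n(p)$$

*satisfies $\limsup_i(\log1/e_i)^{1/i}\le p$. The last inequality is strict if $\kappa<K_n(p)$.*

**Proof.** Extend the rules to all inputs if necessary, and pad each step to exactly $n$ evaluations. Number the evaluations of a run $0,1,2,\dots$. For a state $\sigma$ and $j\le s$, let $\pi(\sigma,j)$ be the procedure which makes the first $j$ evaluations of the run started at $\sigma$.

For a given run and a multiple $t\ge0$ of $n$, let $Z(t,j,l)$ be the set $Z_l$ of $\pi(\sigma_{t/n},j)$. Let $G_m$ be the union of the sets $Z(t,j,m-t)$ with $0\le m-t<j\le s$, together with $x_{m/n}$ if $n$ divides $m$. The set $G_m$ has bounded size and is determined before the answer to evaluation $m$ is known. Put

$$D_m=\big(\log1/\operatorname{dist}(\alpha,G_m)\big)_+ .$$

Then $D_{ni}\ge\log1/e_i$.

As guesses for $\pi(\sigma,j)$ take the points of the set $G_j$ of the run started at $\sigma$, listed in lexicographic order. Let $f$ satisfy the conclusion of Lemma 6.3.

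For $m\ge s$, let $t$ be the multiple of $n$ for which $j=m-t$ lies between $k$ and $s$. It is the least multiple of $n$ not below $m-s$. Every set in the definition of $G_m$ therefore belongs to a procedure which begins at $t$ or later. So $G_m$ is exactly the set of guesses for $\pi(\sigma_{t/n},j)$. The numbers $\nu_l$ of this procedure satisfy $\nu_l\le D_{t+l}$. All $D_m$ are finite, by Lemma 6.3.

Let $\varepsilon>0$. We have $|\sigma_{t/n}|\le(\kappa+o(1))D_t$ and $D_t\to\infty$. For all large $m$, Lemma 6.3 therefore gives

$$D_m\le(\kappa+\varepsilon)D_t+\sum_{l=0}^{j-1}(j-1-l+\varepsilon)D_{t+l}.$$

All coefficients are nonnegative, and $d_{t+l}=p^{t/n}d_l$. Hence

$$\frac{D_m}{d_m}\le q\max_{m-s\le l<m}\frac{D_l}{d_l},\qquad q=\max_{k\le j\le s}\frac{(\kappa+\varepsilon)d_0+\sum_{l=0}^{j-1}(j-1-l+\varepsilon)d_l}{d_j}.$$

If $\kappa=K_n(p)$, then (4.2) shows that $q$ decreases to 1 as $\varepsilon\to0$, and we have $D_m=O(q^md_m)$. If $\kappa<K_n(p)$, then $q<1$ for small $\varepsilon$, and $D_m=O(q^{m/s}d_m)$. Since $d_{ni}=p^id_0$, both assertions follow. QED

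**Corollary 7.1.** *For $2^{n-1}\le p<2^n$ and $p>1$, the least storage of a finite-state iteration with $n$ evaluations and order $p$ is $K_n(p)$. It is attained using values of $f$ alone.*

**Proof.** Combine Theorem 7.1 with Theorem 5.1, or with Example 2.1 if $p=2^{n-1}$. QED

**Corollary 7.2.** *Let $n\ge2$ and $\kappa\ge1$. The optimal order of a finite-state iteration with $n$ evaluations and storage $\kappa$ is the unique $p$ with $K_n(p)=\kappa$. It equals*

$$2^n-2^{n-\kappa}\qquad\text{for }\kappa=1,2,\dots,n,$$

*and is linear in $\kappa$ between these values. For fixed $n$ it is $2^n-\Theta(2^{-\kappa})$ as $\kappa\to\infty$. No finite storage gives order $2^n$.*

**Proof.** If $p<p'$ and $K_n(p')\le K_n(p)$, then $\phi_{n,p'}$ would contradict Theorem 7.1 for $p$. So $K_n$ is strictly increasing. By Lemma 4.2 it maps $[2^{n-1},2^n)$ onto $[1,\infty)$. Theorems 5.1 and 7.1, Example 2.1 and Lemma 4.2 give the rest. QED

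**Remark.** Theorem 7.1 applies to every $\phi\in\Omega$ with Borel rules whose iterates are binary fractions, since their digits may be taken as the state. Hidden memory is then charged like any other. A step counter takes only $O(\log i)$ bits, so rules which vary with $i$ are also covered.

Our second theorem shows that the discontinuity in Section 3 is necessary. It places no restriction on the length of the iterates.

**Theorem 7.2.** *Let $\phi\in\Omega$ have Borel rules and use $n\ge2$ evaluations of $f$ or its derivatives. The following holds for almost every $f\in\mathcal F_n$. If $\phi(f)$ is continuous on $I_{\phi,f}$, then for every open interval $J$ with $\alpha\in J\subset I_{\phi,f}$ there is a $C$ such that*

$$\sup_{x_0\in J}e_i\ \ge\ 2^{-C\,2^{(n-1)i}}\qquad\text{for all }i\ge0 .$$

**Proof.** Represent each multiple $x$ of $2^{-N}$ in $(-1,1)$, where $N\ge2$, by a string of length $N+1$. For $j\le n$, assign to this string the procedure which makes the first $j$ evaluations of $\phi$ from $x$.

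For $j<n$, let $G_j$ be the union of the sets $Z_j$ of these procedures of lengths $j+1,\dots,n$. Let $G_n=\{\phi(f)(x)\}$. Take $G_j$ as the set of guesses for the procedure of length $j$, and define $D_j$ as before. For almost every $f$, Lemma 6.3 gives

$$D_j\le N+\sum_{l<j}(j-1-l)D_l+O\Big(\log N+\sum_{l<j}\log(1+D_l)\Big),$$

uniformly in $x$ and $N$. Thus $D_0\le N+O(\log N)$. By induction and the identity $j+\sum_{l=1}^{j-1}(j-1-l)2^{l-1}=2^{j-1}$, we get $D_j\le2^{j-1}N+O(\log N)$ for $j\ge1$. Consequently

$$\log\frac1{|\phi(f)(x)-\alpha|}\le2^{n-1}N+O(\log N)\tag{7.1}$$

for every multiple $x$ of $2^{-N}$ in $I_{\phi,f}$.

Let $J_i$ be the image of $J$ after $i$ steps. By continuity it is an interval, and it contains $\alpha$. If its length is at least $2^{1-N_i}$, it contains a multiple of $2^{-N_i}$. By (7.1), $J_{i+1}$ then has length at least $2^{1-N_{i+1}}$, with $N_{i+1}=2^{n-1}N_i+O(\log N_i)$. Since $n\ge2$, this recurrence gives $N_i=O(2^{(n-1)i})$. QED

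## 8. A CONJECTURE

In Theorem 7.2 the slow starting point may depend on $i$. We have not proved that one starting point can serve for all $i$.

**Conjecture 8.1.** *Let $\phi$ be as in Theorem 7.2, with $\phi(f)$ continuous for all $f\in\mathcal D$. Then for some $f\in\mathcal D$ there are starting points arbitrarily near $\alpha$ for which $\liminf_i(\log1/e_i)^{1/i}\le2^{n-1}$.*

## 9. NUMERICAL EXAMPLE

For four evaluations per step, Corollary 7.2 gives the following values.

| Storage $\kappa$ | 1 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Optimal order | 8 | 10 | 12 | 14 | 15 |

To illustrate Section 5, take $n=2$ and $p=3$. Then $v_0=v_1=\frac13$ and $v_2=v_3=1$. The numbers $d_0,d_1,d_2$ are in the ratio $1:2:3$, and $K_2(3)=2$.

We ignore lower-order terms and suppose that the iterate has 900 correct bits. The state holds these bits and two registers, of 300 and 600 bits. The first evaluation, together with the registers, gives a point with 1800 correct bits. The second gives an iterate with 2700 correct bits, and the step leaves new registers of 900 and 1800 bits. By Corollary 7.1, no finite-state iteration can sustain order 3 with two evaluations per step and storage less than 2.
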